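# Exact Recovery of Low-Rank and Smooth Tensors at the Product Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual tensors are often both low-rank and piecewise constant, and one hopes that the sampling savings from the two priors multiply. For an $N\times\cdots\times N$ tensor of order $d$, t-SVD rank $R$ and gradient sparsity $S$, Wang, Peng, Qin, Wang and Meng put forward the count $N^d\cdot\frac RN\cdot\frac S{N^d}$. They obtained it only as an estimate of a failure threshold. We prove that, up to logarithmic factors, this many random entries suffice for exact recovery of incoherent tensors with well-spread jumps at unknown locations. The method is a convex program of polynomial size that adds a new peak-sensitive total variation to the tensor nuclear norm. It tolerates any fixed fraction below one half of randomly placed outliers, and its mean absolute error is at most a constant times the mean absolute noise. No algorithm improves the sample size by more than logarithmic factors. We also give a tensor on which the tensor nuclear norm, total variation, every weighted sum of the two, and tensor correlated total variation all need polynomially more samples.

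## 1 Introduction

Tensor completion (TC) and tensor robust principal component analysis (TRPCA) seek a tensor from missing or corrupted entries. Two priors dominate the subject: low-rankness (**L**), and smoothness (**S**) in the sense of a sparse gradient. For an order-$d$ tensor of side $N$, t-SVD rank $R$ reduces the number of parameters by a factor of about $R/N$. Gradient sparsity $S$ reduces it by a factor of about $S/N^d$. A method that fully uses both priors should therefore need about

$$N^d\cdot\frac RN\cdot\frac S{N^d}\tag{1}$$

samples.

This product appears in the work of Wang et al. [1] on tensor correlated total variation (t-CTV), the averaged nuclear norm of the gradient tensors. Their Theorem 5 shows that a certain threshold, below which t-CTV fails, is at most of order (1). It does not say that any method succeeds there. Their recovery guarantee asks for about $RN^{d-1}$ samples, as many as low-rankness alone requires. Moreover, the known obstructions for simultaneously structured models [2]–[4] give reason to doubt that a tractable convex program can attain (1).

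We show that one can. The contributions are the following.

1. We introduce *peak-sensitive total variation* (t-PTV). It measures each slice of a gradient tensor by the larger of its Frobenius norm and a multiple of its largest entry.

2. We prove that the tensor nuclear norm (TNN) plus t-PTV recovers low-rank piecewise constant tensors exactly at the rate (1). One theorem covers TC, TRPCA, their combination, and arbitrary dense noise. For an $N\times N$ matrix of rank $R$ with $s$ evenly spread jumps in each direction, the count is $Rs+N$, up to incoherence and logarithmic factors.

3. We prove a matching lower bound for all algorithms, and a separation from existing models. If the constant patches have width $w$, the new model needs a sampling rate of about $R/(Nw)$. TNN can require $R/N$, and t-CTV can require $Rw/N$.

4. For TC, under a slice-wise form of incoherence, we show that none of the structural parameters has to be known.

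Section 2 reviews earlier work and Section 3 fixes the t-SVD notation. Section 4 defines t-PTV, and Section 5 states the models and theorems. Section 6 discusses computation and Section 7 concludes. All proofs are in the appendices.

## 2 Related Works

### 2.1 Low-rank tensor recovery

Nuclear norm minimization completes incoherent matrices from nearly as few entries as they have parameters [5], [6], and it withstands a constant fraction of corruptions [7], [8]. These results were carried over to the t-SVD in [9], [10], and to arbitrary order in [11]. They require about $RN^{d-1}$ entries and make no use of smoothness.

### 2.2 Joint low-rank and smooth tensor recovery

Nuclear norms of gradients were proposed for matrices in [12] and for tensors in [1], and were extended to other filters in [13]. The exact-recovery conditions stated in these papers do not improve in order on those for the plain nuclear norm. Error bounds for noisy joint models appear in [14]–[16]. They do not give exact recovery at the rate (1).

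**Table 1.** Stated sample sizes for exact completion, without incoherence and logarithmic factors.

| Literature | Model | Samples |
|---|---|---|
| Zhang and Aeron [9], Qin et al. [11] | TNN | $RN^{d-1}$ |
| Wang et al. [1] | t-CTV | $RN^{d-1}$ |
| Peng et al. [13], $d=2$ | modified nuclear norm | $RN^{5/4}$ |
| This work, patch width $w$ | TNN + t-PTV | $RN^{d-1}/w+N$ |

For sparse low-rank matrices and several related models, combining the usual norms does no better in order than using the best one [2]–[4]. Tighter atomic norms exist but are not known to be tractable [17]. The bounds of [2]–[4] depend on the ratio of each norm at the target to its Lipschitz constant. That ratio is small for t-PTV, so they do not rule out our result.

Several ingredients below have precedents. Penalizing the Euclidean norms of slice differences is the group fused lasso [18]. Genzel, März and Seidel [19] showed that separated jumps improve one-dimensional TV recovery, using a multiscale basis adapted to the jumps. Interpolating a subgradient between jumps is a known device in TV denoising [20]. The use of contraction together with a chosen subgradient follows [21], [22]. The new ingredients are the peak term and the decomposition (9), which divides the sampling fluctuation between the two regularizers.

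## 3 High-order t-SVD Framework

Tensors are real and of size $n_1\times\cdots\times n_d$, with $d\ge2$. Put $M=n_3\cdots n_d$ (so $M=1$ for matrices) and $P=n_1n_2M$, and assume $P\ge3$. We merge the trailing indices and write an index as $x=(i,j,h)$, with basis tensor $e_x$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. The symbol $\lesssim$ hides an absolute constant.

Let $\Phi$ be the unitary $M\times M$ transform on the trailing modes. It is either the normalized multidimensional DFT or a real orthogonal matrix. Put $\kappa=M\max|\Phi_{lh}|^2\ge1$. Then $\kappa=1$ for the DFT and $\kappa\le2^{d-2}$ for the DCT.

**Definition 1** ([11], rescaled). The transformed faces of $X$ are $X^{(l)}=\sum_h\Phi_{lh}X(:,:,h)$. The t-SVD rank of $X$ is $\max_l\operatorname{rank}X^{(l)}$. The TNN and its dual norm are

$$\|X\|_\circledast=\sum_l\|X^{(l)}\|_*,\qquad \|X\|=\max_l\|X^{(l)}\|_{\rm op}.$$

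For a target $X_0$, take compact SVDs $X_0^{(l)}=U_l\Sigma_lV_l^*$. The *polar tensor* $Q$ has faces $U_lV_l^*$. Let $\mathscr P_U$ multiply face $l$ on the left by $U_lU_l^*$, and let $\mathscr P_V$ multiply it on the right by $V_lV_l^*$. Put

$$\mathscr P_T=\mathscr P_U+\mathscr P_V-\mathscr P_U\mathscr P_V,\qquad \mathscr P_{T^\perp}=I-\mathscr P_T.$$

These are orthogonal projections on real tensors, and $Q$ is real. The subdifferential formula for the nuclear norm (see [5]), applied to each face, gives

$$\|X_0+H\|_\circledast-\|X_0\|_\circledast\ge\langle Q,H\rangle+\|\mathscr P_{T^\perp}H\|_\circledast.\tag{2}$$

The right side is the one-sided derivative of the TNN at $X_0$ in the direction $H$.

## 4 Peak-Sensitive Total Variation

For $k\in\{1,2\}$, a *mode-$k$ slice* is obtained by fixing the $k$-th index. It has $P/n_k$ entries. *Edge* $i$ of mode $k$ joins slices $i$ and $i+1$, cyclically as in [1]. The gradient slice $(\nabla_kX)_i$ is slice $i+1$ minus slice $i$. An edge is a *jump* of $X$ if its gradient slice is nonzero.

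**Definition 2** (t-PTV). For $\mu\ge1$, put $\tau_k=\sqrt{P/(\mu n_k)}$ and

$$\varphi_k(\delta)=\max\{\|\delta\|_F,\ \tau_k\|\delta\|_\infty\},\qquad \|X\|_{{\rm PTV},k}=\sum_{i=1}^{n_k}\varphi_k\big((\nabla_kX)_i\big).$$

**Remark 1.** If no entry of $\delta$ exceeds $\sqrt\mu$ times the root mean square entry, then $\varphi_k(\delta)=\|\delta\|_F$. So the peak term costs nothing on a spread-out jump. It does charge for the isolated bumps with which a wrong tensor could fit scattered samples.

## 5 Tensor Recovery via TNN + t-PTV Minimization

### 5.1 Models

Fix $\mu\ge1$, an integer $R\ge1$, and integer widths $1\le w_k\le n_k$ for $k=1,2$. The set of smooth modes is $\Gamma=\{k\in\{1,2\}:w_k\ge2\}$. Put

$$s_k=\frac{n_k}{w_k},\qquad g=\sqrt{\frac{\mu R}{n_1n_2}},\qquad D=RM(s_1+s_2)+n_1+n_2,$$

and define the norm

$$F(X)=g^{-1}\|X\|_\circledast+\sum_{k\in\Gamma}w_k\tau_k\|X\|_{{\rm PTV},k}.$$

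It does not depend on the locations of the jumps.

Each index belongs to the sample $\Omega$ independently with probability $p$. Write $m=pP$, and let $\mathscr P_\Omega$ set the unobserved entries to zero. The TC model is

$$\min_X F(X)\quad\text{s.t.}\quad\mathscr P_\Omega X=\mathscr P_\Omega X_0.\tag{3}$$

For robust recovery, each sampled index is also marked as corrupted, independently, with probability $\rho\le(1-\omega)/2$, where $0<\omega\le1$. We observe $\mathscr P_\Omega Y$, where $Y=X_0+O+Z$. The outlier tensor $O$ is supported on the marked indices, and $Z$ is dense noise. Both may depend on the sample and the marks. The model is

$$\min_X F(X)+\frac{10}{\omega p}\|\mathscr P_\Omega(X-Y)\|_1.\tag{4}$$

TRPCA is the case $p=1$, $Z=0$.

### 5.2 Incoherence Conditions

**Definition 3.** The class $\mathcal C(\mu,R,w_1,w_2)$ consists of the tensors $X_0$ of t-SVD rank at most $R$ with the following properties.

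- **(A1)** For all $x$, $\|\mathscr P_Ue_x\|_F^2\le\mu R/n_1$ and $\|\mathscr P_Ve_x\|_F^2\le\mu R/n_2$. Also $\|Q\|_\infty\le g$.
- **(A2)** For $k\in\Gamma$, distinct mode-$k$ jumps are at cyclic distance at least $w_k$.
- **(A3)** For $k\in\Gamma$, every mode-$k$ slice $\delta$ of $\nabla_kX_0$ satisfies $\tau_k\|\delta\|_\infty\le\|\delta\|_F$.

Condition (A1) is the usual standard and joint incoherence. Unlike in [1], it is imposed on $X_0$ itself, because a gradient supported on few slices is highly coherent. Condition (A3) says that each jump is spread over its slice. For matrices, (A1) already implies (A3) with $\mu R$ in place of $\mu$. Nothing is assumed about the condition number or the heights of the jumps.

### 5.3 Main Results

**Theorem 1** (exact, stable and robust recovery). *There is an absolute constant $c_0$ with the following property. Let $X_0\in\mathcal C(\mu,R,w_1,w_2)$ with $\mu\ge\kappa$, and suppose that*

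$$m\ge c_0\,\omega^{-3}\mu^2D\log^2P.\tag{5}$$

*Then with probability at least $1-P^{-10}$, simultaneously for all $O$ and $Z$, every solution $\hat X$ of (4) satisfies*

$$\frac1P\|\hat X-X_0\|_1\le\frac{10}{\omega}\cdot\frac1m\|\mathscr P_\Omega Z\|_1.\tag{6}$$

*In particular, $\hat X=X_0$ when $Z=0$. If (5) holds with $\omega=1$, then $X_0$ is the unique solution of (3) with the same probability.*

Now take an $N\times\cdots\times N$ tensor of order $d\ge3$, with $w_1=w_2=w$. Then $D\le4RN^{d-1}/w$. Let $S$ be the smaller of the numbers of nonzero entries of $\nabla_1X_0$ and $\nabla_2X_0$. Evenly spaced jumps with no zero entries give $w=N^d/S$. Allowing a factor $\nu$ of slack, we obtain (1).

**Corollary 1** (product rate). *In this setting, if $w\ge N^d/(\nu S)$, the conclusions of Theorem 1 hold once*

$$m\ge4c_0\,\omega^{-3}\nu\mu^2\log^2(N^d)\cdot N^d\cdot\frac RN\cdot\frac S{N^d}.$$

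The quantity $D$ is also necessary.

**Theorem 2** (optimality). *There is an absolute constant $c_1$ with the following property. Suppose that $s_1,s_2$ are integers, both at least $\max\{R,3\}$, and that $\mu\ge\max\{\kappa,c_1\log P\}$. If $m\le D/40$, then for every estimator based on $(\Omega,\mathscr P_\Omega X_0)$ there is an $X_0\in\mathcal C(\mu,R,w_1,w_2)$ on which it fails with probability at least $2/5$.*

For the DFT and $\mu=c_1\log P$, the upper and lower bounds differ by a factor $O(\log^4P)$.

We next compare with existing models. With smooth modes $\{1,2\}$, put

$$\|X\|_{\rm TV}=\sum_{k=1}^2\|\nabla_kX\|_1,\qquad \|X\|_{\text{t-CTV}}=\frac12\sum_{k=1}^2\|\nabla_kX\|_\circledast.$$

A model *fails* if the target does not minimize its objective under the constraint in (3).

**Theorem 3** (separation). *Use the DFT. Let all sides equal $N$, let $d\ge3$, and let $w\ge32$ divide $N$, with $N/w\ge\max\{R,3\}$. There is a tensor $X_\star\in\mathcal C(c_1\log P,R,w,w)$ for which each row below holds with probability at least $0.9$. Here $c,C>0$ are absolute constants.*

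| Model | Objective | Outcome on $X_\star$ |
|---|---|---|
| **L** | TNN | fails if $p\le cR/N$ |
| **S** | TV | fails if $p\le c/(w\sqrt{\log P})$ |
| **L**+**S** | TNN $+\ \alpha\,$TV | fails for all $\alpha\ge0$ if both conditions above hold |
| t-CTV | t-CTV | fails if $p\le cRw/N$ |
| This work | $F$ with $\mu=c_1\log P$ | exact if $p\ge C\frac{R}{Nw}\log^4P$ |

For example, let $d=3$, and keep the rank and the number of patches bounded. Model (3) needs $O(N\log^4N)$ entries. The first three models need at least about $N^2$, and t-CTV needs a constant fraction of all $N^3$ entries. So (1) is the right sample complexity for the problem, although t-CTV does not achieve exact recovery at that rate.

Finally, we remove the need to know the parameters. Let $\mathcal C^+(\mu,R,w_1,w_2)$ be the subclass in which every row of every $U_l$ has squared norm at most $\mu R/n_1$, and every row of every $V_l$ has squared norm at most $\mu R/n_2$.

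**Theorem 4** (no tuning). *Let $X_0\in\mathcal C^+(\mu,R,w_1,w_2)$ with $\mu\ge\kappa$ and $w_1,w_2\ge2$. If $m\ge32c_0\mu^2D\log^2P$, then Algorithm 1 below returns $X_0$ with probability at least $1-2P^{-10}$.*

## 6 Optimization Algorithms

The TNN has a semidefinite representation. Each constraint $\varphi_k(\delta)\le t$ consists of one second-order cone constraint and $2P/n_k$ linear inequalities. Hence (3) and (4) are semidefinite programs of size polynomial in $P$.

They also fit the two-block ADMM scheme of [1], with auxiliary copies of $X$ and $\nabla_kX$. The $X$-update is diagonalized by the FFT, the TNN update is singular value thresholding, and the t-PTV update separates over slices. All our theorems concern exact minimizers.

**Algorithm 1** (TC with unknown parameters; input $\Omega$, $\mathscr P_\Omega X_0$, $p$, $\Phi$).

1. Assign each sampled index to $\Omega_1$ or $\Omega_2$ by a fair coin.
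2. List all tuples $\theta'=(\mu',R',w_1',w_2')$ of powers of two with $\mu'\ge\kappa$, $R'\ge1$, $2\le w_k'\le n_k$ and $m/2\ge c_0\mu'^2D'\log^2P$. Here $D'$ is the value of $D$ for $\theta'$. There are $O(\log^4P)$ such tuples.
3. For each $\theta'$, compute a solution of (3) on $\Omega_1$ with parameters $\theta'$.
4. Return any of these solutions that lies in its own class $\mathcal C^+(\theta')$ and matches the data on $\Omega_2$.

## 7 Conclusion

For incoherent tensors with well-spread jumps, the savings from low-rankness and smoothness multiply. A tractable convex program attains the product rate with exact recovery, and that rate is optimal up to logarithms. The analysis uses smoothness only in the first two modes, and it does not determine the best powers of $\mu$ and $\log P$. Whether smoothness in the transformed modes gives a further saving remains open. We have not tested the model on natural images.

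## Appendix A: Proof of Theorem 1

Put $L=\log P$. We first find a subgradient of $F$ at $X_0$ with bounded entries. We then show that the slack in the subgradient inequality controls the sampling fluctuation.

### A.1 A bounded subgradient

Let $k\in\Gamma$. By (A2), we can choose a nonempty set of edges, called *cuts*, that contains all jumps and divides the cycle into segments with lengths in $[w_k,2w_k)$. Split each segment at a *middle edge* into two *pieces* whose lengths differ by at most one.

A piece has length $u\in[w_k/3,w_k]$ and is bounded by one cut and one middle edge. Number its indices by *positions* $a=1,\dots,u$, starting from the cut. For $a<u$, the *inner edge at position $a$* joins positions $a$ and $a+1$.

Attach to the piece a slice $\xi$, namely the gradient slice of $X_0$ at its cut, normalized in Frobenius norm. Put $\xi=0$ if that gradient slice vanishes. By (A3), $\|\xi\|_\infty\le1/\tau_k$.

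For $k\notin\Gamma$, the pieces are single indices and there are no inner edges. In both cases, mode $k$ has at most $2s_k$ pieces.

Let $H$ be a tensor, let $e$ be an inner edge of mode $k$ at position $a$, and let $\delta=(\nabla_kH)_e$. Define

$$\psi_e(H)=\varphi_k(\delta)-\Big(1-\frac au\Big)\langle\xi,\delta\rangle,$$

$$\Delta(H)=g^{-1}\|\mathscr P_{T^\perp}H\|_\circledast+\sum_{k\in\Gamma}w_k\tau_k\sum_{e\text{ inner in mode }k}\psi_e(H).$$

The function $\Delta$ is nonnegative and positively homogeneous.

**Lemma 1.** *For every $H$,*

$$F(X_0+H)-F(X_0)\ge\Delta(H)-7\|H\|_1.\tag{7}$$

*Moreover, for $e,a,\delta$ as above and any slices $y,z$,*

$$|\langle y+z,\delta\rangle|\le\left(\frac{\|y\|_1}{a\tau_k^2}+\frac{|\langle z,\xi\rangle|}{a\tau_k}+\frac{\|z\|_F}{\tau_k\sqrt{aw_k}}\right)w_k\tau_k\,\psi_e(H).\tag{8}$$

*Proof.* Let $W_k$ have slice $\xi$ at each cut, $(1-a/u)\xi$ at each inner edge, and $0$ at each middle edge.

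At a cut, (A3) gives $\varphi_k((\nabla_kX_0)_e)=\langle\xi,(\nabla_kX_0)_e\rangle$, while $\varphi_k\ge\langle\xi,\cdot\rangle$ everywhere. At all other edges, $\nabla_kX_0$ vanishes. Summing over edges and using (2), we get

$$F(X_0+H)-F(X_0)\ge\langle W,H\rangle+\Delta(H),\qquad W=g^{-1}Q+\sum_{k\in\Gamma}w_k\tau_k\nabla_k^*W_k.$$

Each mode-$k$ slice of $\nabla_k^*W_k$ is $\pm\xi/u$, so its entries are at most $3/(w_k\tau_k)$ in absolute value. Thus $\|W\|_\infty\le1+3+3$, which proves (7).

For (8), put $t=a/u\ge a/w_k$. Since $|\langle\xi,\delta\rangle|\le\varphi_k(\delta)$, we have $\psi_e\ge t\varphi_k(\delta)$. Hence

$$\|\delta\|_\infty\le\frac{\psi_e}{t\tau_k},\qquad|\langle\xi,\delta\rangle|\le\frac{\psi_e}t.$$

Let $\delta^\perp=\delta-\langle\xi,\delta\rangle\xi$. By Cauchy–Schwarz,

$$\|\delta\|_F\ge(1-t)\langle\xi,\delta\rangle+\sqrt{1-(1-t)^2}\,\|\delta^\perp\|_F.$$

Since $1-(1-t)^2\ge t$, this gives $\|\delta^\perp\|_F\le\psi_e/\sqrt t$. Insert the three bounds into

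$$\langle y+z,\delta\rangle=\langle y,\delta\rangle+\langle z,\xi\rangle\langle\xi,\delta\rangle+\langle z,\delta^\perp\rangle.\qquad∎$$

### A.2 Decomposing a sample

Fix $0<\varepsilon\le1/(3\mu)$. We divide each piece into *cells* that grow with the distance from the cut. Scan the piece from position $1$, and give the cell starting at position $a_0$ the length $\lceil\varepsilon a_0\rceil$. A final remainder that is too short to form a cell is merged into the preceding cell.

A cell starting at $a_0$ then has length in $[\varepsilon a_0,\,3\varepsilon a_0+1)$. Consequently:

- the cell containing position $a$ has length at least $\varepsilon a/2$;
- if that cell is not a single index, its length is at most $6\varepsilon a$;
- mode $k$ has $K_k\le2s_k\sum_{a\le w_k}2/(\varepsilon a)\lesssim s_kL/\varepsilon$ cells.

Call an index of mode $k$ *near* if its position is at most $\varepsilon u$. At most $\varepsilon n_k$ indices are near. Call $x=(i,j,h)$ a *corner* if both $i$ and $j$ are near.

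If $x$ is a corner, let $I_x$ and $J_x$ be the pieces containing $i$ and $j$. Otherwise, let them be the cells containing $i$ and $j$. The cell of a non-near index has length at least $\varepsilon^2w_k/6$. So in every case

$$|I_x|\,|J_x|\ge\varepsilon^2w_{\min}/6,\qquad w_{\min}=\min\{w_1,w_2\}.$$

Let $\alpha_x$ and $\beta_x$ be the uniform probability vectors on $I_x$ and $J_x$. Define linear maps by

$$\mathscr Ae_x=\alpha_x\otimes\beta_x\otimes e_h,$$

$$\mathscr B_1e_x=(e_i-\alpha_x)\otimes e_j\otimes e_h,\qquad \mathscr B_2e_x=\alpha_x\otimes(e_j-\beta_x)\otimes e_h.$$

Then $I=\mathscr A+\mathscr B_1+\mathscr B_2$.

Let $\Pi_k$ average over each piece of mode $k$. Since $X_0$ is constant on pieces, $\Pi_1\mathscr P_U=\mathscr P_U$ and $\Pi_2\mathscr P_V=\mathscr P_V$. It follows that $\Pi_1,\Pi_2,\mathscr P_U,\mathscr P_V$ commute, and that

$$\mathscr P_0:=\Pi_1\Pi_2\mathscr P_T=\Pi_2\mathscr P_U+\Pi_1\mathscr P_V-\mathscr P_U\mathscr P_V$$

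is an orthogonal projection. Also $\Pi_1\Pi_2\mathscr A=\Pi_1\Pi_2$, so $\mathscr P_0\mathscr A=\mathscr P_0$. Put

$$\mathscr C_1=(I-\Pi_1)\mathscr P_V\mathscr A,\qquad\mathscr C_2=(I-\Pi_2)\mathscr P_U\mathscr A.$$

Then $\mathscr P_T\mathscr A=\mathscr P_0+\mathscr C_1+\mathscr C_2$, and therefore

$$I=\mathscr P_0+\mathscr P_{T^\perp}\mathscr A+\sum_{k=1}^2(\mathscr B_k+\mathscr C_k).\tag{9}$$

For any tensor $E$, the mode-$k$ slices of $(\mathscr B_k+\mathscr C_k)E$ sum to zero over each piece. For an inner edge $e$ at position $a$, let $\mathscr S_e$ sum the slices at positions $1,\dots,a$ of its piece. Summation by parts gives

$$\langle(\mathscr B_k+\mathscr C_k)E,H\rangle=\sum_{e\text{ inner in mode }k}\pm\big\langle\mathscr S_e\mathscr B_kE+\mathscr S_e\mathscr C_kE,\ (\nabla_kH)_e\big\rangle.$$

Combining this with (8) and (9), we obtain, for all $E$ and $H$,

$$|\langle E,H\rangle|\le\mathcal N(E)\big(\|H\|_1+\Delta(H)\big),\tag{10}$$

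where

$$\mathcal N(E)=\|\mathscr P_0E\|_\infty+g\|\mathscr AE\|+\max_{k,e}\left(\frac{\|\mathscr S_e\mathscr B_kE\|_1}{a\tau_k^2}+\frac{|\langle\mathscr S_e\mathscr C_kE,\xi\rangle|}{a\tau_k}+\frac{\|\mathscr S_e\mathscr C_kE\|_F}{\tau_k\sqrt{aw_k}}\right).$$

The maximum is over all inner edges, and is zero if there are none.

### A.3 The random estimate

Put $q=10L$, and write $\|\cdot\|_{L^q}$ for the $q$-th moment norm. We use the matrix Bernstein inequality [23, Theorem 1.6] in its integrated form. Let $G_x$ be independent centered random matrices with at most $P$ rows and at most $P$ columns. Suppose that $\|G_x\|_{\rm op}\le B$, and that both $\|\sum\mathbb EG_xG_x^*\|_{\rm op}$ and $\|\sum\mathbb EG_x^*G_x\|_{\rm op}$ are at most $\sigma^2$. Then

$$\Big\|\,\big\|\textstyle\sum_xG_x\big\|_{\rm op}\Big\|_{L^q}\lesssim\sigma\sqrt L+BL.\tag{11}$$

This includes scalars and vectors. Taking a maximum of at most $2P$ random variables multiplies an $L^q$ bound by at most $(2P)^{1/q}\le2$.

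**Lemma 2.** *Let $E$ have independent entries, equal to $\pm1/p$ with probability $p/2$ each and to $0$ otherwise. Put $\Theta=\mu DL^2/(\varepsilon m)$. Then*

$$\|\mathcal N(E)\|_{L^q}\lesssim\varepsilon\mu+\sqrt\Theta+\Theta.$$

*Proof.* We bound the five terms of $\mathcal N$ in $L^q$. Note that $\mathbb EE_x^2=1/p$, and that $\mu^2DL^2/m\le\Theta$.

*1) The term $\|\mathscr P_0E\|_\infty$.* Pieces have length at least $w_k/3$, so (A1) gives

$$\|\mathscr P_0e_x\|_F^2\le\|\Pi_2\mathscr P_Ue_x\|_F^2+\|\Pi_1\mathscr P_Ve_x\|_F^2\le\frac{3\mu R}{n_1w_2}+\frac{3\mu R}{n_2w_1}\le\frac{3\mu D}P.$$

Entry $y$ of $\mathscr P_0E$ is $\sum_xE_x\langle\mathscr P_0e_x,\mathscr P_0e_y\rangle$. We may take $\sigma^2=B=3\mu D/m$ in (11), so this term is $O(\sqrt\Theta+\Theta)$.

*2) The term $g\|\mathscr AE\|$.* Face $l$ of $\mathscr AE$ is $\sum_xE_x\Phi_{lh}\alpha_x\beta_x^{\mathsf T}$. Since $\sum_h|\Phi_{lh}|^2=1$, its left variance matrix is

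$$p^{-1}\sum_{i,j}\|\beta_x\|_2^2\,\alpha_x\alpha_x^{\mathsf T}.$$

If cells were used for every pair $(i,j)$, the sum would be $K_2$ times an orthogonal projection. If pieces were used for every pair, it would be at most $K_2$ times an orthogonal projection. The actual sum is dominated by the sum of these two matrices. The right variance is bounded in the same way. Using also $\kappa\le\mu$, we get

$$\sigma^2\lesssim\frac{(s_1+s_2)L}{\varepsilon p},\qquad B\lesssim\frac1{\varepsilon p}\sqrt{\frac\mu{Mw_{\min}}}.$$

Since $g^2/p=\mu RM/m$, we have $g\sigma\sqrt L\lesssim\sqrt\Theta$. Next,

$$\frac{RMn_1n_2}{w_{\min}}=\max\{RMs_1\cdot n_2,\ RMs_2\cdot n_1\}\le D^2,$$

and hence

$$gBL\lesssim\frac{\mu L}{\varepsilon m}\sqrt{\frac{RMn_1n_2}{w_{\min}}}\le\Theta.$$

For the remaining terms, take $k=1$ by symmetry, and fix an inner edge $e$ at position $a$. Only indices $i$ in its piece contribute. Recall that $\tau_1^2=n_2M/\mu$, so $1/(p\tau_1^2)=\mu n_1/m$.

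*3) The $\ell_1$ term.* Put $b_x=\|\mathscr S_e\mathscr B_1e_x\|_1\le1$.

If $x$ is not a corner, then $b_x=0$ unless the cell of $i$ contains both positions $a$ and $a+1$. There are at most $6\varepsilon a$ such $i$.

If $x$ is a corner, then $b_x=|\mathbf 1\{i\text{ has position}\le a\}-a/u|$. The sum of this expression over the piece is at most $2a$, and at most $\varepsilon n_2M$ pairs $(j,h)$ occur in corners.

Thus $\sum_xb_x\le8\varepsilon an_2M$. We have $\|\mathscr S_e\mathscr B_1E\|_1\le\sum_xb_x|E_x|$ and $\mathbb E|E_x|=1$. Apply (11) to the centered sum, with $\sigma^2=\sum_xb_x/p$ and $B=1/p$. The $L^q$ norm of $\sum_xb_x|E_x|$ is then $O(\varepsilon an_2M+L/p)$. Division by $a\tau_1^2$ gives

$$O(\varepsilon\mu+\mu n_1L/m)=O(\varepsilon\mu+\Theta).$$

*4) The component along $\xi$.* The map $\mathscr P_V$ acts on every mode-1 slice by the same orthogonal projection. This projection fixes the slices of $X_0$, so it fixes $\xi$. Let $v_{jh}$ be the image of $e_j\otimes e_h$ under it. Then

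$$\|v_{jh}\|_F^2\le\mu R/n_2,\qquad\langle v_{jh},\xi\rangle=\xi_{jh}.$$

Since $\mathscr P_V=\mathscr P_V\Pi_2$, the slice $\beta_x\otimes e_h$ has the same image $v_{jh}$. Hence

$$\mathscr S_e\mathscr C_1e_x=\gamma_xv_{jh},\qquad\gamma_x=(\text{mass of }\alpha_x\text{ on positions }1,\dots,a)-a/u.$$

Here $|\gamma_x|\le1$, and $\gamma_x=0$ at corners. Averaging over cells is doubly stochastic, so for each $(j,h)$,

$$\sum_i\gamma_x^2\le\sum_i|\gamma_x|\le2a.$$

Therefore (11) applies to $\sum_xE_x\gamma_x\xi_{jh}$ with $\sigma^2=2a/p$ and $B=1/(p\tau_1)$. Division by $a\tau_1$ gives

$$O\Big(\sqrt{\mu n_1L/m}+\mu n_1L/m\Big)=O(\sqrt\Theta+\Theta).$$

*5) The Frobenius term.* Apply (11) to the vector $\sum_xE_x\gamma_xv_{jh}$, with $\sigma^2=2a\mu RM/p$ and $B=p^{-1}\sqrt{\mu R/n_2}$. Division by $\tau_1\sqrt{aw_1}$ gives

$$O\left(\mu\sqrt{\frac{RMs_1L}m}+\frac{\mu L\sqrt{RMs_1\cdot n_1}}m\right)=O(\sqrt\Theta+\Theta).$$

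Taking maxima over entries, faces and edges completes the proof. ∎

### A.4 Completion of the proof

Let $\chi_x$ be $1$ on unmarked sampled indices, $-1$ on marked ones, and $0$ elsewhere. Then $\mathbb E\chi_x=p(1-2\rho)\ge p\omega$. Let $\mathcal K=\{H:\|H\|_1+\Delta(H)\le1\}$, and put

$$\Lambda=\sup_{H\in\mathcal K}\Big|\frac1p\sum_x(\chi_x-\mathbb E\chi_x)|H_x|\Big|.$$

We use two standard facts [24, Lemma 6.3 and Theorem 4.12]. Symmetrization replaces $\chi_x-\mathbb E\chi_x$ by $r_x\chi_x$, with independent random signs $r_x$, at the cost of a factor $2$ in $L^q$. The contraction principle removes 1-Lipschitz functions vanishing at zero from the terms of such a signed sum, at the cost of another factor $2$.

Apply contraction conditionally on $\chi$, to the functions $t\mapsto\chi_x|t|$ at the points $t=|\chi_x|H_x/p$. The tensor $E_x=r_x|\chi_x|/p$ has the law in Lemma 2. By (10),

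$$\|\Lambda\|_{L^q}\le4\Big\|\sup_{H\in\mathcal K}|\langle E,H\rangle|\Big\|_{L^q}\lesssim\varepsilon\mu+\sqrt\Theta+\Theta.$$

Choose $\varepsilon=c\omega/\mu$ with $c$ a small absolute constant. Condition (5) gives $\Theta\le\omega^2/(cc_0)$. For $c_0$ large enough, $\|\Lambda\|_{L^q}\le\omega/30$. By Markov's inequality, $\Lambda\le\omega/10$ except with probability $3^{-q}\le P^{-10}$. On this event, homogeneity gives

$$\frac{10}{\omega p}\sum_x\chi_x|H_x|\ge9\|H\|_1-\Delta(H)\qquad\text{for all }H.\tag{12}$$

Now replace $X_0$ by $X_0+H$ in (4). The absolute residual changes by at least $|H_x|-2|Z_x|$ at an unmarked sampled index, and by at least $-|H_x|$ at a marked one. By (7) and (12), the objective changes by at least

$$2\|H\|_1-\frac{20}{\omega p}\|\mathscr P_\Omega Z\|_1.$$

At a minimizer the change is at most zero, which proves (6).

For (3), take $\rho=0$ and $\omega=1$. If $\mathscr P_\Omega H=0$, then (7) and (12) give $F(X_0+H)-F(X_0)\ge2\|H\|_1$. So $X_0$ is the unique solution. ∎

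## Appendix B: Proofs of Theorems 2 and 3

### B.1 The tensor $X_\star$

For $k=1,2$, take $R$ orthonormal DCT basis vectors of length $s_k$, including the constant one, as the columns of a matrix. Its entries are at most $\sqrt{2/s_k}$ in absolute value, and no row is zero. Change row signs one at a time so that rows $a$ and $a+1$ have nonpositive inner product for all $a<s_k$.

Repeat each row $w_k$ times and divide by $\sqrt{w_k}$. The resulting matrix $A_k\in\mathbb R^{n_k\times R}$ has orthonormal columns, and entries at most $\sqrt{2/n_k}$ in absolute value. Define

$$X_\star^{(l)}=A_1\operatorname{diag}(\sigma_{1l},\dots,\sigma_{Rl})A_2^{\mathsf T}$$

with independent random signs. For the DFT, use the same signs at conjugate frequencies, so that $X_\star$ is real.

The tensor $X_\star$ is its own polar tensor. It satisfies (A2), and the first two bounds of (A1) hold with $\mu=2$. It has $s_k-1$ or $s_k$ jumps in mode $k$.

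Each entry of $X_\star$ is a signed sum whose squared coefficients total at most $8R/(n_1n_2)$. For a mode-$k$ gradient slice $\delta$, the norm $\|\delta\|_F$ does not depend on the signs. Each entry of $\delta$ is a signed sum whose squared coefficients total at most $4n_k\|\delta\|_F^2/P$. By Hoeffding's inequality and a union bound over $3P$ entries, some choice of signs gives

$$X_\star\in\mathcal C(\mu_\star,R,w_1,w_2),\qquad\mu_\star=\tfrac12c_1\log P,$$

for a large absolute constant $c_1$. Fix that choice.

### B.2 Proof of Theorem 2

One of the four numbers $RMs_1,RMs_2,n_1,n_2$ is at least $D/4\ge10m$. By symmetry there are two cases.

*Case $RMs_1\ge10m$.* Take $\mathscr P_V$ from $X_\star$. Let $\mathcal V$ be the space of tensors that are fixed by $\mathscr P_V$ and whose mode-1 jumps are among those of $X_\star$. Then

$$\dim\mathcal V\ge RM(s_1-1)\ge\tfrac23RMs_1.$$

Tensors in $\mathcal V$ close to $X_\star$ have rank exactly $R$ in every face, and have the same jumps as $X_\star$ in both modes. By continuity, a small ball in $\mathcal V$ around $X_\star$ lies in $\mathcal C(2\mu_\star,R,w_1,w_2)$.

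Draw $X_0$ uniformly from this ball. If $|\Omega|<\dim\mathcal V$, the fibers of $\mathscr P_\Omega$ on $\mathcal V$ have positive dimension, so any estimator succeeds with probability zero. By Markov's inequality, $|\Omega|\ge\dim\mathcal V$ has probability at most $0.15$. Thus the failure probability is at least $0.85$ for some $X_0$.

*Case $n_1\ge10m$.* Let $\phi$ be a real row of $\Phi$; for the DFT, take the constant row. Consider the two tensors $u\otimes\mathbf 1\otimes\phi$, where $u$ equals $1$ on the first $w_1$ or the first $w_1+1$ indices, and $-1$ elsewhere.

Each has a single nonzero face, of rank one. Both lie in the class, because $n_1\ge3w_1$ and $\mu\ge\kappa$. They differ in one mode-1 slice, which meets $\Omega$ with probability at most $m/n_1\le0.1$. So any estimator fails on one of them with probability at least $0.45$. ∎

### B.3 Proof of Theorem 3

The last row follows from Theorem 1, since $D/P\le4R/(Nw)$. Put $s=N/w$.

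*The first three rows.* We compare $X_\star$ with the feasible tensor $X'=\mathscr P_\Omega X_\star$. Since $\|X_\star\|_\circledast=\|X_\star\|_F^2=RM$,

$$\mathbb E\|X'\|_\circledast\le\sqrt{NM}\sqrt{pRM}=\sqrt{pN/R}\;\|X_\star\|_\circledast.$$

Let $X_1,\dots,X_s$ be the mode-$k$ slices of $X_\star$, one from each run of $w$ equal slices. Consecutive ones have nonpositive inner product. So for $a<s$, the slice $\delta_a=X_{a+1}-X_a$ satisfies $\|\delta_a\|_F\ge\max\{\|X_a\|_F,\|X_{a+1}\|_F\}$. By (A3) and Cauchy–Schwarz,

$$\|\delta_a\|_1\ge\frac{\|\delta_a\|_F^2}{\|\delta_a\|_\infty}\ge\sqrt{\frac{NM}{\mu_\star}}\,\|\delta_a\|_F\ge\frac{\max\{\|X_a\|_1,\|X_{a+1}\|_1\}}{\sqrt{\mu_\star}}.$$

Summing gives $\|\nabla_kX_\star\|_1\ge\|X_\star\|_1/(2w\sqrt{\mu_\star})$. On the other hand, $\mathbb E\|\nabla_kX'\|_1\le2p\|X_\star\|_1$. Hence

$$\mathbb E\|X'\|_{\rm TV}\le4pw\sqrt{\mu_\star}\,\|X_\star\|_{\rm TV}.$$

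For small $c$, Markov's inequality shows that each of the two objectives is strictly smaller at $X'$ with probability at least $0.95$, under its own condition on $p$. When both are smaller, so is TNN $+\ \alpha\,$TV for every $\alpha\ge0$.

*The t-CTV row.* Let $Q_k$ be the polar tensor of $\nabla_kX_\star$, and put $r=\|Q_1\|_F^2$. Every face of $\nabla_1X_\star$ has rank at least $\max\{R-1,1\}$, so $r\ge RM/2$. The tensor $Q_1$ is supported on at most $s$ mode-1 slices, each of which is the last slice of a run.

We first differentiate in the direction $Q_1$. For $k=1,2$, the rows of each face of $\nabla_kQ_1$ lie in the row space of the corresponding face of $\nabla_kX_\star$. By the formula in (2), the derivative of $\sum_k\|\nabla_kX\|_\circledast$ at $X_\star$ is therefore

$$\langle Q_1,\nabla_1Q_1\rangle+\langle Q_2,\nabla_2Q_1\rangle.$$

The first term is $-r$, because no two jumps are adjacent. The tensor $Q_2$ is constant along each mode-1 run. Its restriction to the slices supporting $Q_1$ thus has squared norm at most $RM/w$. Since $w\ge32$, the second term is at most $2\sqrt{rRM/w}\le r/2$.

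The direction $H=Q_1-\mathscr P_\Omega Q_1$ is feasible. Since $\|\nabla_kG\|_\circledast\le2\|G\|_\circledast$ for every tensor $G$, the derivative in the direction $H$ is at most

$$-r/2+4\|\mathscr P_\Omega Q_1\|_\circledast.$$

Each face of $\mathscr P_\Omega Q_1$ has rank at most $s$, so

$$\mathbb E\|\mathscr P_\Omega Q_1\|_\circledast\le\sqrt{sM\cdot pr}\le r\sqrt{2ps/R}.$$

If $p\le cR/s=cRw/N$ with $c$ small, the derivative is negative with probability at least $0.9$. ∎

## Appendix C: Proof of Theorem 4

**Lemma 3.** *Let $X\in\mathcal C^+(\mu,R,w_1,w_2)$ and $X'\in\mathcal C^+(\mu',R',w_1',w_2')$, with all four widths at least $2$. If they differ in fewer than $P/\max\{\mu D,\mu'D'\}$ entries, then $X=X'$.*

*Proof.* Put $H=X-X'$. By (A3), a nonzero mode-$k$ gradient slice of $X$ has at least $\tau_k^2\ge P/(\mu D)$ nonzero entries. If $X'$ had no jump at that edge, $H$ would have at least as many nonzero entries. The same holds with the roles reversed. So $X$ and $X'$ have the same jumps, and $H$ is constant along mode $k$ on segments of length at least $\max\{w_k,w_k'\}$.

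Let $I$ and $J$ be the sets of first and second indices that occur in the support of $H$. Then

$$|I|\le\frac{|\operatorname{supp}H|}{w_2}<\frac{P}{\mu RMs_2w_2}=\frac{n_1}{\mu R}.$$

Likewise $|J|<n_2/(\mu R)$, and both bounds also hold with the primed parameters.

The squared norms of the rows of $U_l$ indexed by $I$ sum to less than one. So no nonzero vector in the column space of $X^{(l)}$ is supported on $I$. Deleting the rows in $I$ therefore preserves the kernel of $X^{(l)}$, and hence its row space. The same is true of $X'^{(l)}$.

The remaining rows of these two matrices agree, so their row spaces are equal. Each row of $H^{(l)}$ lies in this space and is supported on $J$. The bound on the rows of $V_l$ forces it to vanish. ∎

To prove Theorem 4, round $\mu$ and $R$ up, and $w_1$ and $w_2$ down, to powers of two. The resulting class contains $X_0$, and $\mu^2D$ grows by a factor of at most $16$. So this tuple is listed. The set $\Omega_1$ is a Bernoulli sample of rate $p/2$. By Theorem 1, the solution for this tuple is $X_0$, and is accepted, with probability at least $1-P^{-10}$.

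Now condition on $\Omega_1$, and consider a solution other than $X_0$ that lies in its own class. By Lemma 3, it differs from $X_0$ in at least $2c_0\log^2P/p$ entries. None of these is in $\Omega_1$, and each lies in $\Omega_2$ independently with probability at least $p/2$. This solution is therefore accepted with probability at most $\exp(-c_0\log^2P)$. There are at most $P^4$ tuples, and we may assume $c_0\ge14$. A union bound finishes the proof. ∎
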